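# A Narrow Class Transition in Gaussian Diffusion Forces a Deep Hierarchy in Latent Tree Data with a Bounded Alphabet

Claude

*Autonomous unpublished manuscript*

**Significance.** When a datum is noised and then denoised, its class can be lost abruptly while its small-scale features fade gradually. This behavior has been read as evidence that data are hierarchical. We show that a Markov chain with four hidden states already produces it. The evidence lies instead in how fast the transition narrows with the dimension. For exact denoising of tree-structured data with a bounded number of latent symbols, a narrow transition gives a lower bound on the number of nested levels.

**Abstract.** Sclocchi, Favero and Wyart found that forward-backward diffusion on hierarchical data has a phase transition in the class. We ask the converse question: how much hierarchy does such a transition require? We study Gaussian diffusion with exact denoising on latent tree models with $d$ tokens of bounded dimension and $v$ latent symbols. The production rules and emission laws are arbitrary and may depend on position. If the tree has Horton–Strahler order $h\ge1$, the probability of retaining the class changes at a rate at most $(C_v\log d)^{7vh}$, times the token dimension, per unit of log signal-to-noise ratio. Hidden Markov chains have $h=1$, so for bounded $v$ their critical windows are at least inverse polylogarithmic. A window of width $d^{-a}$ requires $h=\Omega(\log d/\log\log d)$. Conversely, for $2\le h\le c\log d$ we construct binary models whose window is at most $(Ch/\log d)^{h-1}$. The exponent is therefore linear in $h$, up to constants depending on $v$. The proof lowers the rank of the transfer matrices of belief propagation one unit at a time.

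---

A forward-backward experiment adds noise to a datum up to a chosen time and then runs the generative dynamics in reverse. Sclocchi, Favero and Wyart [1] performed it on images and on the Random Hierarchy Model (RHM) [2]. They found that the class is lost near a threshold time, whereas low-level features are lost smoothly. The retention curves therefore invert: the class is the better preserved feature before the threshold and the worse preserved one after it. A mixture of two Gaussians shows no such inversion [1].

These results go from a hierarchy to a transition. To use diffusion as a probe of unknown data, one needs the opposite direction. *Could data without a deep hierarchy produce the same transition?* We answer this question within the family of latent tree models with a bounded alphabet. The family contains mixtures of product measures, hidden Markov chains and the RHM.

### Our contributions

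We first exhibit a four-state hidden Markov chain with a sharp class transition at any prescribed positive time, smooth token retention, and an inversion. These qualitative features do not require a number of levels that grows with the dimension.

Our main result is that the *width* of the transition does carry this information. The relevant notion of depth is the Horton–Strahler order $h$, the height of the largest complete binary tree embedded in the latent tree. Fix the alphabet size, the token dimension and $\delta>0$. For $2\le h\le(\log d)^{1-\delta}$, the narrowest possible window is

$$(\log d)^{-\Theta(h)}.$$

The bound that limits the sharpness needs no mixing, stationarity, symmetry or positivity assumption on the rules, and no mean-field approximation.

**Organization of the paper.** Section 1 defines the models, and Section 2 gives the Markov chain example. Section 3 states the bounds on the width. Section 4 reduces the main theorem to three inequalities. The remaining proofs are in the SI Appendix.

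### Related work

**Transitions in diffusion models.** Class transitions have been located in mixture models [4], and their widths have been bounded from above through the separation of subpopulations [5, 6]. Critical windows have also been used to separate types of diffusion language models [7]. For the RHM, mean-field theory predicts a correlation length that diverges as a power law [3], which suggests a window of width $d^{-1/\nu}$ for some exponent $\nu$. Our bound goes the other way: it limits the sharpness that a given latent structure can produce. In a similar spirit, Lin and Tegmark [8] separate stationary Markov sources from hierarchical ones by the decay of mutual information.

**Sharp thresholds and restricted computation.** The closest results come from complexity theory. Bounded-depth circuits of polynomial size have polylogarithmic average sensitivity [9]. Gamarnik, Mossel and Zadik [10] derive circuit lower bounds from sharp thresholds, including statistical ones. Read-once branching programs of bounded width can detect only an inverse polylogarithmic bias in a coin [11, 12].

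These theorems restrict the *observer*, whereas we restrict the *source* and allow the Bayes-optimal observer. That observer stores real-valued messages, and even for two-state chains it can compute majority or parity. The earlier theorems therefore do not apply to it.

**Borrowed ideas.** Freezing most inputs to reduce the complexity of a chain is the strategy of Brody and Verbin [11], who reduce the number of states of a program. We reduce matrix rank instead. Determinants of random transfer matrices are used in a related way to study quantum trajectories [13]. Our examples are noisy versions of tribes and amplification formulas [14, 15], which we analyze with the channel parameters familiar from polar codes [16].

## 1. Forward-backward experiments on latent trees

**Data.** A *latent tree model* is a rooted binary tree with $d\ge2$ leaves. Each node carries a symbol in $\{1,\dots,v\}$. The root symbol is the class and has an arbitrary law. Each internal node draws the pair of symbols of its children from an arbitrary law, which depends on the node and on its symbol. Leaf $i$ emits a token $x_i\in\mathbb R^k$ from an arbitrary square-integrable law, which depends on $i$ and on its symbol.

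**Order.** A leaf has Horton–Strahler order $0$. A node whose children have orders $h_1,h_2$ has order $\max(h_1,h_2)$ if $h_1\ne h_2$, and $h_1+1$ otherwise. The order of the tree is that of its root.

A hidden Markov chain, with the class as its initial state, is a spine with leaves attached. It has order $1$, however long it is. So does a mixture of $v$ product measures. An RHM with $L$ levels and branching factor $s$ has order $L$ once its rules are written in binary form, which takes at most $v^s$ symbols.

**Diffusion.** Up to a rescaling, the noised datum at time $t$ is

$$Y=\sqrt\gamma\,x+N,\qquad \gamma=\frac{\overline{\alpha}_t}{1-\overline{\alpha}_t},$$

where $N$ is standard Gaussian and $\overline\alpha_t$ is the noise schedule. The exact backward process returns a sample from the posterior given $Y$. The probability that this sample has the original class is

$$P(\gamma)=\sum_{a=1}^v\mathbb E\big[\mathbb P(Z_{\rm root}=a\mid Y)^2\big].$$

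We measure widths in $\log\gamma$. For $\overline\alpha_t=e^{-2t}$ and $t$ bounded away from zero, this is equivalent to measuring them in time.

For any bounded function $g$ of the class, let $G=\mathbb E[g\mid Y]$. The filtering equation [17] for the observation process indexed by $\gamma$ gives

$$\gamma\frac{d}{d\gamma}\mathbb E G^2=\mathbb E\,|\mathrm{Cov}(g,N\mid Y)|^2=\mathbb E|\nabla_YG|^2. \tag{1}$$

## 2. A class transition in a Markov chain

Draw a uniform class $c\in\{\pm1\}$. Then draw $M$ independent words of $n$ signs, each uniform among the words with product $c$. This is a hidden Markov chain with four states and periodic transitions. The state records $c$ and the product of the signs still to come in the current word.

Let $\Phi_0(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma N)$ for a scalar standard Gaussian $N$. This function is smooth and increases strictly from $0$ to $1$.

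**Proposition 1.** *Fix $\gamma^*>0$, take $M=\lceil\Phi_0(\gamma^*)^{-n}\rceil$, and let $n\to\infty$. Then $P(\gamma)\to1$ for $\gamma>\gamma^*$, and $P(\gamma)\to1/2$ for $\gamma<\gamma^*$. The probability of retaining any given token tends to $(1+\Phi_0(\gamma))/2$.*

The proof is in SI Appendix 5. The limiting token curve lies strictly between $1/2$ and $1$, so the two curves invert at $\gamma^*$.

## 3. Width of the transition and depth of the hierarchy

**Theorem 2.** *For every $v\ge2$ there is a constant $C_v$ with the following property. For every latent tree model with $v$ symbols, $d\ge2$ tokens in $\mathbb R^k$ and order at most $h$, where $h\ge1$, and for all $0<\gamma<\gamma'$,*

$$0\le P(\gamma')-P(\gamma)\le k\,(C_v\log d)^{7vh}\,\log(\gamma'/\gamma).$$

The theorem turns an observed window into a constraint on every tree model that fits the data, even approximately.

**Corollary 3.** *Suppose that, for some joint law of a class and $d$ tokens in $\mathbb R^k$, $P$ changes by $\Delta>0$ over a window of width $w$. Every latent tree model with $v$ symbols that is within total variation $\Delta/8$ of this law has order*

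$$h\ \ge\ \frac{\log\big(\Delta/(2kw)\big)}{7v\log(C_v\log d)}.$$

*Proof.* The quantity $1-P$ is the least mean squared error in estimating the one-hot class vector. The loss can be taken in $[0,2]$, so $P$ changes by at most twice the total variation distance. The model's curve therefore changes by at least $\Delta/2$ over the window. Apply Theorem 2. ∎

For fixed $v,k,\Delta$ and $a>0$, a window $w\le d^{-a}$ thus requires $h=\Omega(\log d/\log\log d)$. For large $d$ it excludes every hidden Markov chain with a bounded number of states, in any ordering of the tokens.

The linear dependence of the exponent on $h$ cannot be improved.

**Theorem 4.** *For every $\varepsilon\in(0,1/4]$ there is $C_\varepsilon$ with the following property. For all $h\ge2$ and $d\ge C_\varepsilon^{\,h}$, there is a latent tree model with $v=2$, order $h$ and at most $d$ tokens in $\{\pm1\}$, whose class is uniform and is determined by the datum. Its window*

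$$\{\gamma:\ (1+\varepsilon)/2\le P(\gamma)\le1-\varepsilon/2\}$$

*lies in a fixed compact subset of $(0,\infty)$ and has width at most $(C_\varepsilon h/\log d)^{h-1}$.*

Encoding the signs as one-hot vectors only rescales $\gamma$ by a factor of two. Taking $h$ to be a small multiple of $\log d$ gives a polynomially narrow window. The proof is in SI Appendix 5.

## 4. Reducing the hierarchy one rank at a time

From here through SI Appendix 4, the constants $C,c>0$ depend only on $v$. Set

$$q=\lceil C_1\log d\rceil,\qquad \rho=\frac1{128q}.$$

The constant $C_1=C_1(v)$ is chosen last. It is large enough that $\rho$ is small compared with the other constants, and that each error term of the form $Cd^aq^b2^{-q/4}$ below is at most $d^{-2}$.

**Probed models.** A *tail* is a finite, inhomogeneous Markov chain on $\{1,\dots,v\}$ in which some steps are *probes*. A probe emits a bit in $\{\pm1\}$. The log-odds of this bit is a function of the two states of the step. Its values lie in an interval of length $\rho$ that contains $0$, and the interval may depend on the probe. The bits are independent given all the states.

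Two consecutive probes are separated by one unobserved step, called a *link*. A link may be the identity.

A *probed model* is a latent tree in which each leaf, instead of emitting a token, starts a tail from its symbol. There are at most $d$ probes in total. The model has *type* $(h,r)$ if the tree has order at most $h$ and the transition matrix of every link has rank at most $r$.

In a probed model, write $Y=(Y_j)$ for the bits. For a function $g$ of the root with $|g|\le1$, let $G=\mathbb E[g\mid Y]$ and define the total influence

$$\mathrm{Inf}=\sum_j\mathbb E\,\mathrm{Var}(G\mid Y_{-j}),$$

where $Y_{-j}$ omits bit $j$. Let $S(h,r)$ be the supremum of $\mathrm{Inf}$ over all such $g$ and all models of type $(h,r)$.

**Proposition 5.**

*(a) In the setting of Theorem 2, $\gamma P'(\gamma)\le Ckq^8\,(S(h,1)+1)$.*

*(b) For $2\le r\le v$, $S(h,r)\le Cq^6\,(S(h,r-1)+1)$.*

*(c) $S(h,1)\le S(h-1,v)$ for $h\ge1$, and $S(0,1)\le1$.*

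*Proof of Theorem 2.* Parts (b) and (c) give $S(h,1)+1\le2(Cq^6)^{(v-1)h}$. Insert this in (a), use $6(v-1)h+8\le7vh$, and integrate over $\log\gamma$. Monotonicity follows from Eq. 1. ∎

**Mechanism.** Part (b) is the central step. We attach to each probe a weight that measures how far its transfer matrix is from an isometry. A run of large total weight, once observed, acts as a link of lower rank. A run of bounded total weight has nearly independent bits, and can be replaced by a single probe at a polylogarithmic cost in influence. We therefore reveal most of each tail and collapse the short runs in between.

The new probes obey the same bound $\rho$ as the old ones. Every round consequently has the same cost, which makes the exponent linear in $h$.

## 5. Conclusions

Within latent tree models with a bounded alphabet, a class transition with inverted retention curves is compatible with order one. A polynomially narrow transition requires an order of at least $c\log d/\log\log d$. Measuring the window at several lengths or resolutions is thus a more demanding test of hierarchy than observing the transition at one size.

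The result bounds the order from below only, and it does not assert that the data admit a tree model. It concerns Gaussian noise and exact denoising. We have not proved that the RHM itself has the polynomial window suggested by [3].

The dependence on the alphabet also remains open. For fixed $h$ and $v$, the optimal exponent of $\log d$ lies between $h\lfloor\log_2v\rfloor-1$ (SI Appendix 5) and $7vh$.

---

# SI Appendix

## 1. From Gaussian noise to probes

### A. Three elementary facts

**Conditioning.** Suppose that we reveal side information generated separately at individual leaves or steps. Each local factor of the joint law is then multiplied by a local likelihood. Normalizing from the leaves to the root shows that the conditional law is again a Markov model on the same tree and tails.

**Stability.** Each term of $\mathrm{Inf}$ is a difference of two minimum mean squared errors for estimating $g$. If the joint law changes by $\tau$ in total variation, each error changes by at most $4\tau$. Hence $\mathrm{Inf}$ changes by at most $8d\tau$.

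When several kernels of a model are replaced, $\tau$ is at most the sum of their changes, each averaged under the original law. This follows by coupling the two models until their first disagreement.

**Pairing.** Suppose that, given a latent value $w$, an observation $y$ has density $\ell_w$ with respect to a law $Q$. Generate $y'$ from $y$ by a $Q$-reversible kernel, and let $\nu$ be the symmetric law of $(y,y')$ when $y\sim Q$. Reveal the two values in a uniformly random order, as $V=(y^+,y^-)$. Let a new bit indicate which of them is $y$.

Given $V$ and $w$, this bit has log-odds $\log(\ell_w(y^+)/\ell_w(y^-))$. If $y$ has overall density $\ell$, the formula for a two-point variance gives

$$\mathbb E\,\mathrm{Var}(G(y)\mid V)=\mathbb E_\nu\left[\frac{\ell(y)\ell(y')}{2(\ell(y)+\ell(y'))}\big(G(y)-G(y')\big)^2\right]. \tag{2}$$

### B. Proof of Proposition 5(a)

Apply Eq. 1 to the indicator $g$ of each class. Treat the $k$ token coordinates one at a time, conditioning on the observations of the others. It then suffices to bound $\sum_i\mathbb E\,\mathrm{Cov}(g,N_i\mid Y)^2$ when $k=1$.

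**Truncation.** Divide the real line into cells of length $\delta=\rho/(2q)$, and let $c_i$ be the center of the cell containing $Y_i$. Put $u_i=\sqrt\gamma x_i-c_i$. Let $E$ be the event that $|u_i|\le q$ for all $i$. Gaussian tails give $\mathbb P(E^c)\le d2^{-q}$.

On $E$ we have $|N_i|\le q+1$. The law of total covariance therefore gives

$$\mathrm{Cov}(g,N_i\mid Y)^2\le2\,\mathbb P(E\mid Y)\,\mathrm{Cov}(g,N_i\mid Y,E)^2+C\,\mathbb E[(N_i^2+q^2)1_{E^c}\mid Y].$$

The last term, averaged and summed over $i$, is at most $Cdq^2(d2^{-q})^{1/2}\le1$. We may thus condition on $E$ and on all the cells.

Leaf $i$ now emits $s=Y_i-c_i\in[-\delta/2,\delta/2]$. Let $Q$ be the law on this interval with density proportional to $e^{-s^2/2}$. Given the leaf symbol $w$, the density of $s$ with respect to $Q$ is

$$\ell_w(s)=\int_{-q}^{q}e^{su}\,\mu_w(du)$$

for a positive measure $\mu_w$. Since $|su|\le\rho/4$, both $\ell_w$ and the mass of $\mu_w$ lie in $[1/2,2]$. Moreover $|\ell_w'|\le q\ell_w$. The covariance to be bounded is $-\partial G/\partial s$, where $G$ is now the posterior mean in the conditioned model.

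**Comparison with a variance.** Fix the observations at the other leaves. Let $\pi_w$ be the resulting law of the leaf symbol, and $g_w$ the conditional mean of $g$. Subtract a constant so that $\sum_w\pi_wg_w=0$. Then $|g_w|\le2$ and

$$G=H/\ell,\qquad \ell=\sum_w\pi_w\ell_w,\qquad H=\sum_w\pi_wg_w\ell_w. \tag{3}$$

The Taylor polynomial of $H$ of degree $q$ approximates $H$ within $C2^{-q}$, and its derivative approximates $H'$ within $Cq2^{-q}$. We use the $L^2$ Markov inequality [18]: a polynomial $p$ of degree $q$ on an interval of length $\delta$ satisfies $\|p'\|_2\le Cq^2\delta^{-1}\|p\|_2$. Since $G'=(H'-G\ell')/\ell$, we obtain

$$\mathbb E(G')^2\le Cq^8\big(\mathrm{Var}\,G+4^{-q}\big).$$

**Reduction to bits.** Pair $s$ with an independent sample from $Q$. The new bit has log-odds in $[-\rho/2,\rho/2]$, because $q\delta=\rho/2$. By Eq. 2, its influence is at least $c\,\mathrm{Var}\,G$.

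Do this at every leaf and condition on all the pairs. The result is a probed model with one probe per tail, hence of type $(h,1)$. Summing over the leaves proves (a). ∎

## 2. Transfer matrices along a tail

Fix a tail whose links have rank at most $r$, with $r\ge2$. Probe $j$ sits on a step $(Z_j^-,Z_j^+)$. Call it *interior* if it is neither the first nor the last probe of the tail.

Let $\xi_j$ be the conditional mean of its bit given these two states. Let $Q_j$ be the marginal law of the bit, with mean $\bar\xi_j$. Define

$$\chi_j(y)=\frac{y-\bar\xi_j}{(1-\bar\xi_j^2)^{1/2}},\qquad \zeta_j=\frac{\xi_j-\bar\xi_j}{(1-\bar\xi_j^2)^{1/2}}.$$

Given the states, the bit has density $1+\chi_j\zeta_j$ with respect to $Q_j$. Under $Q_j$, the function $\chi_j$ has mean $0$ and variance $1$. Also $|\chi_j|\le2$, $|\zeta_j|\le\rho$ and $\mathbb E\zeta_j=0$. Both atoms of $Q_j$ exceed $1/4$.

The conditional expectation operator of a link is an $L^2$ contraction of rank at most $r$. Both it and its adjoint preserve constants. By the singular value decomposition, the joint density of the two ends of the link, relative to the product of their marginals, is

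$$\beta_j(Z_j^+)^\top\alpha_{j+1}(Z_{j+1}^-).$$

Here $\alpha$ and $\beta$ take values in $\mathbb R^r$, and each carries the square roots of the singular values. Their first coordinates equal $1$, their other coordinates are centered, and $\mathbb E\alpha\alpha^\top,\mathbb E\beta\beta^\top\preceq I$.

For an interior probe, put

$$A_j=\mathbb E[\alpha_j\beta_j^\top],\qquad B_j=\mathbb E[\zeta_j\alpha_j\beta_j^\top],\qquad M_j(y)=A_j+\chi_j(y)B_j.$$

Cauchy–Schwarz gives $\|A_j\|_{\rm op}\le1$ and $\|B_j\|_{\rm op}\le\rho$. With $\|\cdot\|_*$ the sum of singular values, define

$$\kappa_j=r-\|A_j\|_*,\qquad \omega_j=\kappa_j+\rho^{-2}\|B_j\|_F^2\in[0,2v].$$

We call $\omega_j$ the *weight* of the probe.

**Lemma 6.** $\ \mathbb E_{Q_j}|\det M_j|^{1/r}\le1-c\rho^2\omega_j$.

*Proof.* Drop the index. If $\kappa\ge1/2$, then

$$|\det M|^{1/r}\le\|M\|_*/r\le1-\kappa/r+2\rho,$$

which suffices.

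Suppose that $\kappa<1/2$. The matrix $A$ has the block form $1\oplus A'$. By polar decomposition, we can rotate $\beta$, fixing its first coordinate, so that $A$ is positive semidefinite. This changes neither $|\det M|$ nor $\omega$. Then

$$\mathbb E|\alpha-\beta|^2\le2r-2\operatorname{tr}A=2\kappa.$$

Since $B-B^\top=\mathbb E\big[\zeta\big(\alpha(\beta-\alpha)^\top-(\beta-\alpha)\alpha^\top\big)\big]$, it follows that $\|B-B^\top\|_F^2\le8r\rho^2\kappa$. Hence

$$\operatorname{tr}(B^2)=\|B\|_F^2-\tfrac12\|B-B^\top\|_F^2\ge\|B\|_F^2-4r\rho^2\kappa.$$

Also $B_{11}=\mathbb E\zeta=0$, so $(\operatorname{tr}B)^2\le(r-1)\|B\|_F^2$.

Put $K=A^{-1}B$. Then $\|K-B\|_F\le2\kappa\|B\|_F$. A second-order expansion gives

$$\begin{aligned}\mathbb E\det(I+\chi K)^{1/r}&=1-\frac1{2r}\Big[\operatorname{tr}(K^2)-\frac{(\operatorname{tr}K)^2}r\Big]+O(\|K\|_F^3)\\&\le1-\frac{\|B\|_F^2}{4r^2}+C\rho^2\kappa.\end{aligned}$$

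Multiply by $(\det A)^{1/r}\le1-\kappa/r$. For small $\rho$, the product is at most $1-c(\kappa+\|B\|_F^2)\le1-c\rho^2\omega$. ∎

Let $\mathrm{dist}(J)$ denote the entrywise $\ell^1$ distance from a matrix $J$ to the matrices of rank at most $r-1$.

**Lemma 7.** *Let $i,\dots,j$ be consecutive interior probes of total weight $\Omega$. Let $J$ be the joint law of $(Z_{i-1}^+,Z_{j+1}^-)$ given their bits. Then*

$$\mathbb E\,\mathrm{dist}(J)\le e^{-c\rho^2\Omega}.$$

*The same bound holds if we also condition on side information generated separately in the two parts of the model on either side of this stretch.*

*Proof.* Let $M=M_i(y_i)\cdots M_j(y_j)$. Relative to the product of all the marginals, the two end states and the bits have joint density

$$\beta_{i-1}(z)^\top M\,\alpha_{j+1}(z').$$

Remove the smallest singular value $\sigma_r(M)$ from $M$. The resulting function of $(z,z')$ has rank at most $r-1$. The $L^1$ error over $(z,z')$ is at most $\sigma_r(M)$, by the second-moment bounds on $\alpha$ and $\beta$.

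Now $\sigma_r(M)\le|\det M|^{1/r}$. The bits are independent under the product law, so Lemma 6 gives the bound.

Side information multiplies the rows and columns by likelihoods, which cannot increase the rank. These likelihoods sum to one over the values of the side information, so the total error is unchanged. ∎

**Lemma 8.** *If a joint law $J$ has $\mathrm{dist}(J)\le\tau^4$, its transition matrix can be replaced by a stochastic matrix of rank at most $r-1$, at a total variation cost of at most $C\tau$.*

*Proof.* We may assume that $\tau$ is small and positive. Let $\mathcal A$ be the set of initial states of probability at least $\tau$. For $z\in\mathcal A$, the transition row $p_z$ is within $\tau^3$ in $\ell^1$ of a vector $f_z$. These vectors span a space of dimension at most $r-1$.

Let $\mathcal B=\{z':\max_{z\in\mathcal A}p_z(z')\ge\tau\}$, and consider

$$\Big(f_z+2\tau\sum_{a\in\mathcal A}f_a\Big)1_{\mathcal B}.$$

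The entries on $\mathcal B$ are at least $-\tau^3+2\tau(\tau-v\tau^3)\ge0$. Each such vector is within $C\tau$ of $p_z$, and together they still span at most $r-1$ dimensions. Normalize them, and use any one of them for the rows outside $\mathcal A$. ∎

## 3. Collapsing a block into one probe

**Lemma 9.** *Let $\Gamma$ be a run of consecutive interior probes of total weight at most $2v+1$. Let $W$ be the pair formed by the state before its first probe and the state after its last. From $Y_\Gamma$ and independent randomness one can generate side information $V$ and a new bit, which together determine $Y_\Gamma$, such that:*

*(i) $\sum_{j\in\Gamma}\mathbb E\,\mathrm{Var}(G\mid Y_{-j})\le Cq^3\,\mathbb E\,\mathrm{Var}(G\mid V,Y_{\Gamma^c})+d^{-2}$.*

*(ii) Given $V$, the law of the new bit given $W$ can be changed into that of a probe, at an average total variation cost of at most $d^{-2}$.*

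*Proof.* All norms refer to $Q=\bigotimes_{j\in\Gamma}Q_j$. Write $E_I$ for averaging over the coordinates in $I$, and $D_j=1-E_j$. Let $U_\theta$ multiply each product of $n$ distinct functions $\chi_j$ by $\theta^n$.

We use the general hypercontractivity theorem [19]. Since all atoms exceed $1/4$, for $\theta=1/(2\sqrt q)$ it gives

$$\|U_\theta f\|_q\le\|f\|_2,\qquad \|U_\theta f\|_2\le\|f\|_{q/(q-1)}. \tag{4}$$

**Smoothness of the likelihoods.** Given $W=w$, the bits have density

$$\ell_w=\mathbb E\Big[\prod_{j\in\Gamma}(1+\chi_j\zeta_j)\,\Big|\,W=w\Big].$$

Define $\ell_w^*$ by replacing each $\zeta_j$ with $\zeta_j/(2\rho)$. It is still a nonnegative density, and $\ell_w=U_{2\rho}\ell_w^*$.

The average $\ell^*=\sum_w\mathbb P(W=w)\ell_w^*$ is the $(1,1)$ entry of the ordered product of the matrices $A_j+\chi_jB_j/(2\rho)$. The $\chi_j$ are independent and centered, so

$$\|\ell^*\|_2^2\le\prod_{j\in\Gamma}\Big(1+\frac{\|B_j\|_{\rm op}^2}{4\rho^2}\Big)\le e^{v}.$$

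Call $w$ *common* if $\mathbb P(W=w)\ge2^{-q/4}$. For common $w$, nonnegativity gives $\|\ell_w^*\|_2\le e^v2^{q/4}$. Interpolating with $\|\ell_w^*\|_1=1$ and using Eq. 4,

$$\|U_\theta\ell_w^*\|_2\le(e^v2^{q/4})^{2/q}\le2.$$

Since $2\rho=\theta^2/16$, we can write $\ell_w=U_\theta\varphi_w$ with $\varphi_w=U_{1/16}U_\theta\ell_w^*$. Expanding in degrees,

$$\|\varphi_w-1\|_2^2\le\sum_j\|D_j\varphi_w\|_2^2\le1/64.$$

Put $b_j=\sum_{w\text{ common}}\|D_j\varphi_w\|_2^2$. For common $w$ and $I\subseteq\Gamma$, Eq. 4 and the triangle inequality give

$$\|\ell_w-1\|_q\le\tfrac18,\qquad \Big\|\sum_j(D_j\ell_w)^2\Big\|_{q/2}\le\tfrac1{64},\qquad \|\ell_w-E_I\ell_w\|_q^2\le\sum_{j\in I}b_j. \tag{5}$$

Call $y$ *good* if $|\ell_w(y)-1|\le1/4$ and $\sum_j(D_j\ell_w(y))^2\le1/16$ for all common $w$. By Markov's inequality, the other points have $Q$-probability at most $C2^{-q}$.

**Construction.** We have $\sum_jb_j\le v^2/64$. A greedy partition therefore splits $\Gamma$ into $m\le C\rho^{-2}$ groups $I$, each of which is a singleton or satisfies $\sum_{j\in I}b_j\le(\rho/16)^2$.

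Choose a group uniformly at random. Obtain $y'$ from $y$ by resampling this group from $Q$, and apply pairing. Include the chosen group in $V$.

**Proof of (ii).** If $y^+=y^-$, the new bit is fair. Otherwise, suppose first that the group is a singleton $\{j\}$. Up to sign, the new log-odds is the log-odds of $Y_j$ given $w$ and the other bits of $\Gamma$, minus the log-odds of $Q_j$. Both lie in the interval of probe $j$. As $w$ varies, their difference stays in a translate of that interval which contains $0$. No change is needed.

For any other group and common $w$, Eq. 5 gives $|\ell_w(y)-\ell_w(y')|\le\rho/4$, with both points good, outside an event of $\nu$-probability $C2^{-q}$. The log-odds then lies in $[-\rho/2,\rho/2]$. By Cauchy–Schwarz, the exceptional event has probability at most $C2^{-q/2}$ under the true law $\ell_w(y)\,\nu$.

For these groups, reset the log-odds to zero whenever it leaves $[-\rho/2,\rho/2]$. Including the uncommon values of $W$, the cost is at most $C2^{-q/4}$.

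**Proof of (i).** By stability, conditioning on $W$ being common changes the two sides by at most $C(d+q^3)2^{-q/4}$. We impose this conditioning.

Given $W$, the bits $Y_\Gamma$ are independent of the root and of $Y_{\Gamma^c}$. Fix $Y_{\Gamma^c}$ and center $g$. Then $G=H/\ell$ as in Eq. 3, with $|G|\le2$. Since $\|\ell\|_4\le2$, the points that are not good contribute at most $C2^{-q/2}$ to each expectation of a bounded function weighted by $1$, $\ell$ or $\ell^2$.

The conditional mean of $G$ given the bits other than $j$ is $E_jH/E_j\ell$, and

$$G-\frac{E_jH}{E_j\ell}=\frac{D_jH-G\,D_j\ell}{E_j\ell}.$$

At good points, $E_j\ell\ge\ell/4\ge3/16$ and $\sum_j(D_j\ell)^2\le1/16$. The sum of the influences in $\Gamma$ is therefore at most

$$C\Big(\sum_j\|D_jH\|_2^2+\|H\|_2^2\Big)+Cd2^{-q/2}.$$

The function $H$ is the image under $U_\theta$ of a function of $L^2$ norm at most $4$. Splitting its expansion at degree $q$ gives

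$$\sum_j\|D_jH\|_2^2\le q\|H\|_2^2+C2^{-q}.$$

Since $G$ is centered under $\ell Q$, and $\ell\le5/4$ at good points,

$$\|H\|_2^2\le C\,\mathrm{Var}_{\ell Q}G+C2^{-q/2}\le C\,\mathrm{Var}_QG+C2^{-q/2}.$$

Finally, apply the Efron–Stein inequality to the $m$ groups, and then Eq. 2:

$$\mathrm{Var}_QG\le\frac m2\,\mathbb E_\nu\big(G(y)-G(y')\big)^2\le Cm\big(\mathbb E\,\mathrm{Var}(G\mid V)+2^{-q}\big).$$

Here $\nu$ includes the uniform choice of group. Combine these bounds, use $qm\le Cq^3$, and average over $Y_{\Gamma^c}$. ∎

## 4. Lowering the rank and the order

### A. Proof of Proposition 5(b)

Take a model of type $(h,r)$ and cut each tail into blocks. Its first and last probes form blocks by themselves. Cut the interior probes greedily into runs of weight between $1$ and $2v+1$, allowing the last run to be lighter. Number the blocks consecutively along each tail.

Choose $n_0\le Cq^3$ such that $\exp(-c\rho^2(n_0-2))\le2^{-q}$, with $c$ from Lemma 7. Some residue class modulo $n_0$ carries at least a fraction $1/n_0$ of the total influence. Call its blocks *live*.

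Reveal all the bits of the other blocks. In each live interior block, reveal the side information of Lemma 9 and keep the new bit unrevealed. A live first or last probe keeps its own bit.

Condition on everything revealed. Sum out the states inside each live block and inside each stretch between consecutive live blocks. Each live block becomes one step carrying one bit, and each stretch becomes one link. Call this random model $\mathcal M$.

The influence in $\mathcal M$ of the bit of a block $\Gamma$ has mean $\mathbb E\,\mathrm{Var}(G\mid V_\Gamma,Y_{\Gamma^c})$. Indeed, the other new bits and the revealed information recover $Y_{\Gamma^c}$, and apart from $V_\Gamma$ they add only independent randomness. Lemma 9(i) gives

$$\mathrm{Inf}\le n_0\big(Cq^3\,\mathbb E\,\mathrm{Inf}(\mathcal M)+1\big).$$

Each new link spans $n_0-1$ interior blocks, of total weight at least $n_0-2$. By Lemmas 7 and 8 and Jensen's inequality, it can be given rank at most $r-1$ at an average cost of $C2^{-q/4}$. By Lemma 9(ii), each new bit can be made a probe at an average cost of $d^{-2}$.

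There are at most $d$ links and $d$ bits. Thus $\mathcal M$ is on average within $2/d$ in total variation of a model of type $(h,r-1)$. Stability gives $\mathbb E\,\mathrm{Inf}(\mathcal M)\le S(h,r-1)+16$, which proves (b). ∎

### B. Proof of Proposition 5(c)

A link of rank one makes everything after it independent of everything before it. In a model of type $(h,1)$, we may therefore delete all but the first probe of each tail. Given the leaf symbol, the remaining bit still has log-odds in the allowed interval. For $h=0$ at most one bit remains, so $\mathrm{Inf}\le1$.

For $h\ge1$, consider the maximal subtrees of order at most $1$. Each is a spine with leaves attached, since each of its internal nodes has a leaf child. The symbols on the spine form a Markov chain. Given these symbols, the bits of the attached leaves are independent. The law of each bit depends only on the corresponding step, and its log-odds stays in the allowed interval.

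Add one step for the bit of the terminal leaf, and insert identity links where needed. The subtree is now a single leaf with a tail whose links have rank at most $v$. By induction from the leaves, this replacement turns every order $o\ge1$ into $o-1$. The new model has type $(h-1,v)$ and the same influence. ∎

## 5. Alternating copy and parity rules

All symbols in this section are signs, and $C,c$ are absolute constants. A *copy rule* gives $n$ children the sign of their parent. A *parity rule* draws $n$ children uniformly, subject to their product being the sign of the parent.

Either rule can be written as a spine with two states. For parity, the state is the product of the children still to come. A level of rules with $n\ge2$ thus raises the order by one.

### A. One rule

Give the root of a subtree a uniform sign, and let $p_\pm$ be the two densities of its noisy leaves. Put $L=\log(p_+/p_-)$ and $\theta=\tanh(L/2)$, and define

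$$\Phi=\mathbb E\theta^2,\qquad \Lambda=\int\sqrt{p_+p_-}=\mathbb E\sqrt{1-\theta^2},\qquad D=\mathbb E\big[|\nabla L|^2\,1_{|L|\le1}\big].$$

Then $P=(1+\Phi)/2$ and $\Lambda^2\le1-\Phi\le\Lambda$. Eq. 1 gives $\gamma\Phi'\ge cD$.

Consider a rule with $n$ identical subtrees. Unmarked quantities refer to one subtree, and the subscript "out" refers to the parent. Parity gives $\theta_{\rm out}=\prod_i\theta_i$ with independent factors, so $\Phi_{\rm out}=\Phi^n$. Copying gives $L_{\rm out}=\sum_iL_i$ and $\Lambda_{\rm out}=\Lambda^n$.

For parity, set $p=1-\Phi$ and $p_{\rm out}=\Phi_{\rm out}$. For copying, set $p=\Phi$ and $p_{\rm out}=1-\Phi_{\rm out}$. With $a(p)=-\log(1-p)$, the preceding relations give, in both cases,

$$\tfrac12\,n\,a(p)\le\log(1/p_{\rm out})\le2n\,a(p). \tag{6}$$

We claim that for odd $n$,

$$D_{\rm out}\ge c\,n\,p_{\rm out}D. \tag{7}$$

**Parity.** On the event $|L_i|\le1$ we also have $|L_{\rm out}|\le1$. On this event, the gradient of $L_{\rm out}$ in subtree $i$ has norm at least $c|\nabla L_i|\prod_{j\ne i}|\theta_j|$. Independence gives $D_{\rm out}\ge cnD\Phi^{n-1}$, which implies Eq. 7.

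**Copying.** Use the law $\mu$ under which the subtrees are independent, each with density $\sqrt{p_+p_-}/\Lambda$. The true law has density $\Lambda^n\cosh(L_{\rm out}/2)$ with respect to $\mu$.

Under $\mu$, each $L_i$ is symmetric, because flipping the signs of suitable leaves exchanges $p_+$ and $p_-$. Let $T=L_2+\dots+L_n$ and $b=\mu(|T|\le1)$. For any fixed value $|L_1|\le1$, symmetry gives $\mu(|L_1+T|\le1)\ge b/2$. Hence

$$D_{\rm out}\ge cn\Lambda^{n-1}Db.$$

Since $n-1$ is even, $T$ has the law of a difference of two independent copies of one variable. Let $t_j$ be the probability that this variable lies in $[j,j+1)$. By Cauchy–Schwarz, $T$ falls in any given unit interval with probability at most $3\sum_jt_j^2\le3b$. Therefore

$$p_{\rm out}=\Lambda^n\,\mathbb E_\mu\big[1/\cosh(L_{\rm out}/2)\big]\le C\Lambda^nb.$$

Together, the last two displays prove Eq. 7.

### B. Proof of Proposition 1

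One word has $\Phi=\Phi_0(\gamma)^n$, and the class is copied to $M$ words. The product $M\Phi_0(\gamma)^n$ tends to infinity for $\gamma>\gamma^*$ and to zero for $\gamma<\gamma^*$. Eq. 6 gives the limits of $P$.

The posterior mean of the first token of a word, given the class $c$ and all the observations, is

$$\frac{\theta_1+c\theta'}{1+c\theta_1\theta'},\qquad \theta'=\prod_{j=2}^n\theta_j.$$

Since $\theta'\to0$ in probability, its second moment tends to $\Phi_0$. Without the class, the second moment of the posterior mean lies between this value and $\mathbb E\theta_1^2=\Phi_0$. The same argument applies to every token. ∎

### C. Proof of Theorem 4

**Construction.** Put $\lambda=(\log d)/(5h)$, which we may assume to be large in terms of $\varepsilon$. Use $h$ levels of rules, alternating between parity and copying, with parity just above the leaves.

Let $p_0=1-\Phi_0$, and let $p_j$ be the value of $p_{\rm out}$ at level $j$. Because the rules alternate, $p_{j-1}$ is the input parameter of level $j$. A star denotes a value at $\gamma=1$.

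For $j<h$, let the arity $n_j$ be the least odd integer with $n_ja(p_{j-1}^*)\ge\lambda$. Let $n_h$ be the least odd integer with $n_ha(p_{h-1}^*)\ge1$. By induction and Eq. 6,

$$n_ja(p^*_{j-1})\in[\lambda,2\lambda],\qquad p_j^*\in[e^{-4\lambda},e^{-\lambda/2}]\qquad(1\le j<h),$$

and $n_ha(p_{h-1}^*)\in[1,2]$. Every arity lies between $3$ and $e^{5\lambda}$. The model thus has order $h$ and at most $d$ leaves, and its leaves determine its class.

**Parameters inside the window.** Fix $\gamma$ in the window, so that $p_h\in[\varepsilon,1-\varepsilon]$. Write $R_j=a(p_j)/a(p_j^*)$. Eq. 6 gives $R_{h-1}\in[\varepsilon/4,4/\varepsilon]$.

Suppose that $R_j\in[\varepsilon/4,4/\varepsilon]$ for some $1\le j<h$. For large $\lambda$, this implies $\log(1/p_j)\in[\lambda/4,8\lambda]$. Eq. 6 then gives $n_ja(p_{j-1})\in[\lambda/8,16\lambda]$, and hence

$$R_{j-1}\in[1/16,16]\subseteq[\varepsilon/4,4/\varepsilon].$$

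The induction descends to $R_0\in[1/16,16]$. This confines $\gamma$ to a fixed compact subset of $(0,\infty)$, on which $D_0\ge c$. It also shows that $n_jp_{j-1}\ge c\lambda$ for $j<h$, and that $n_hp_{h-1}\ge c\varepsilon$.

**Slope.** Iterating Eq. 7, we obtain throughout the window

$$D_h\ge D_0\,\frac{p_h}{p_0}\prod_{j=1}^h(c\,n_jp_{j-1})\ge c\varepsilon^2(c\lambda)^{h-1}.$$

The derivative of $\Phi$ with respect to $\log\gamma$ is at least $cD_h$, and $\Phi$ varies by at most $1$. The window therefore has width at most $C\varepsilon^{-2}(C/\lambda)^{h-1}\le(C_\varepsilon h/\log d)^{h-1}$. ∎

**Larger alphabets.** A depth-first traversal generates $j$ consecutive levels of these rules while storing one sign per level. These levels therefore form a single spine with $2^j$ states. With $j=\lfloor\log_2v\rfloor$, the construction with $hj\ge2$ levels has order $h$ and uses at most $v$ symbols. For fixed $h$ and $v$, its window is $O\big((\log d)^{-(hj-1)}\big)$, which gives the exponent stated in Section 5.
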